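# Classifier-Free Guidance with Local Scores: From Patch Mosaics to Exact Sampling of Orthogonal Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) improves generated images, although with exact scores the unguided sampler is already correct. Pavasovic et al. (2025) suggested that the gain comes from imperfect scores. We work out this effect in a model whose only imperfection is a finite receptive field. Images have $n=L^D$ patches of dimension $d$ and come from an equally weighted Gaussian mixture whose means are orthogonal on each patch. The target class has at least two components and probability $p$. We run the backward SDE with the optimal local scores and power-law guidance of scale $\omega$ and exponent $\alpha\ge0$, where $\alpha=0$ is standard CFG.

Without guidance, large images are mosaics of different components. If $p<1/(2+\alpha)$ and $\omega\to\infty$, we prove that the domains of the mosaic grow like $\sqrt{\log\omega}$ and have an explicit Gaussian scaling limit. The output converges to the true class distribution in total variation exactly when $L^2\ll\log\omega\ll\sqrt{d/n}$. For $\alpha>0$, these two results assume that $L$ is at most polylogarithmic in $\omega$. The threshold is sharp: if $p>1/(2+\alpha)$, then at fixed $L$ and large $d$ the error is bounded below uniformly in $\omega$.

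## 1 Introduction

Conditional diffusion models are usually sampled with classifier-free guidance (Ho and Salimans, 2022), which adds to the conditional score a multiple of its difference from the unconditional one. Unguided images often have plausible parts that do not fit together. Increasing the guidance first makes them coherent and eventually distorts them.

Pavasovic, Verbeek, Biroli and Mézard (2025) studied the distortion. For well-separated Gaussian mixtures they found a blessing of dimensionality: guidance acts only before the class is decided, and its effect is then forgotten. They also introduced a power-law version of CFG that performs better in experiments. Their theory assumes exact scores, so guidance has nothing to correct in it. They left open why guidance helps, and proposed score errors as the reason.

We study this question for the error caused by locality. A denoiser that sees only a window around each patch can follow one mixture component in one region and another elsewhere. If both components belong to the requested class, the label does not say which is right, and there is no evident reason for guidance to help. We show that it can nevertheless make the whole image agree on one randomly chosen component.

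For the mixtures described in the abstract, we make three contributions.

**(1)** We identify the mosaic generated by strong guidance when $p<1/(2+\alpha)$. Its domains are the regions where one of several independent Bargmann–Fock Gaussian fields is largest. We compute their length scale, including the constant.

**(2)** Under the same condition, we determine the guidance scales that give asymptotically exact samples. For large images with $d\gg nL^4$, the total variation error tends to one without guidance, to zero at intermediate scales, and to one again at larger scales. As in (1), the image size is unrestricted for standard CFG and at most polylogarithmic in $\omega$ for $\alpha>0$.

**(3)** We show that the threshold $1/(2+\alpha)$ is sharp for images of fixed size. Below the threshold, and for polylogarithmic sizes, a positive exponent reaches a given domain size with less overshoot of the class log-odds than standard CFG.

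## 2 Related work

**Guidance with exact scores.** Chidambaram et al. (2024), Wu et al. (2024) and Bradley and Nakkiran (2024) describe how CFG departs from the target. Li and Jiao (2025) prove that it improves an averaged classifier score. Ventura et al. (2026) find that distortions survive in high dimension when there are exponentially many classes.

**Guidance with imperfect scores.** Karras et al. (2024) and Bradley and Nakkiran (2024) argue from examples that guidance can reduce the errors of a learned model. Chidambaram et al. (2024) and Luo et al. (2026) exhibit errors that it amplifies. Here the error is determined by the architecture, and we compute the resulting output law.

**Local diffusion models.** We use the optimal local scores of Kamb and Ganguli (2025), who connected them to patch mosaics. Liu et al. (2026) relate the failure of local denoising to speciation. Closest to our analysis, Ambrogioni (2026) linearizes an unguided patch model in Fourier modes and uses the result to predict domain scales. We linearize around a trajectory driven by guidance, and we also control the non-linear evolution that follows.

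**Phase ordering.** The description of domains through an auxiliary Gaussian field goes back to Ohta, Jasnow and Kawasaki (1982). Hairer, Lê and Rosati (2023) proved that the Bargmann–Fock field, at a square-root-logarithmic scale, determines the initial interfaces of the Allen–Cahn equation with random data. We borrow their division into a linear stage and a stage of interface formation. Their interfaces then move by mean curvature, whereas ours freeze.

## 3 Background and high-level discussion

### 3.1 General setup

**Data.** An image is $x=(x_i)_{i\in V}$, where $V=\mathbb Z_L^D$ has $n=L^D$ sites and $x_i\in\mathbb R^d$. The data distribution is $\frac1M\sum_{j=1}^M\mathcal N(m_j,I)$. On each patch $i$, the means satisfy
$$\langle m_{j,i},m_{k,i}\rangle=d\,\mathbf 1_{j=k}.$$
In particular $d\ge M$. Independent standard Gaussian means have this geometry to leading order in $d$.

The target class consists of the first $q$ components, with $2\le q<M$. We write
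$$P_c=\frac1q\sum_{j\le q}\mathcal N(m_j,I),\qquad q'=M-q,\qquad p=q/M.$$

**Local scores.** The forward process is $dx=-x\,dt+\sqrt2\,dW$. Distances in $V$ are measured in the sup norm. The receptive field $N(i)$ is the ball of radius $R\ge1$ around $i$, and it contains $r=(2R+1)^D$ sites. We assume $L\ge2R+2$, so that it does not cover the image.

Among functions of $x_{N(i)}$, the score-matching loss at site $i$ is minimized by the conditional expectation of the true score. The optimal unconditional and conditional local scores are therefore
$$\hat S_i=\nabla_{x_i}\log P_t(x_{N(i)}),\qquad \hat S_i^c=\nabla_{x_i}\log P_t(x_{N(i)}\mid c).$$

**Guidance.** In backward time $\tau=-t$, we sample with
$$dx=\Big[x+2\hat S^c+2\omega\,|\hat S^c-\hat S|^\alpha(\hat S^c-\hat S)\Big]d\tau+\sqrt2\,dW. \tag{1}$$
Here $\omega,\alpha\ge0$, and $|\cdot|$ is the Euclidean norm over the whole image. This is the power-law CFG of Pavasovic et al. (2025). The process starts from Gaussian noise at $t=\infty$, as made precise in Section 4.1. Its law at $t=0$ is $Q_\omega$.

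The *label* of an image at site $i$ is the class component that best matches its window:
$$\operatorname{lab}(i)=\arg\max_{j\le q}\sum_{l\in N(i)}\langle x_l,m_{j,l}\rangle .$$
Under $P_c$, a Gaussian tail bound gives, for any $k$ fixed sites,
$$P_c(\text{their labels are not all equal})\le kq\,e^{-rd/4}. \tag{2}$$

### 3.2 Connecting speciation to spatial coherence

Without guidance, each window chooses a component near the speciation time $t_s=\frac12\log d$ (Biroli et al., 2024). It has little time to communicate with other windows.

Strong guidance starts to act much earlier. It pushes each patch toward the class components, and slightly more toward the one that its window already favors. Small differences are thus repeatedly averaged over windows and amplified, as in a power iteration. Meanwhile the sampler injects fresh, spatially uncorrelated noise. The outcome depends on which of these effects grows faster.

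**Result I.** If amplification wins, the differences form a smooth Gaussian field before they become large. The domains selected by this field then freeze.

**Result II.** When one domain covers the image, the blessing of dimensionality can remove the remaining effect of guidance.

**Result III.** If fresh noise wins, no guidance scale restores coherence.

## 4 CFG with local scores on high-dimensional mixtures

### 4.1 Theoretical framework

We use the signal-to-noise variables of stochastic localization (see Montanari, 2023):
$$s=d\,e^{-2t},\qquad y_{ij}=e^{-t}\langle x_i,m_{j,i}\rangle,\qquad a_i=(Ay)_i:=\sum_{l\in N(i)}y_l\in\mathbb R^M.$$

For $z\in\mathbb R^M$, let $w(z)$ be the softmax over the coordinates $j\le q$. Let $w'(z)$ be the softmax over $j>q$. Both are extended by zero to $\mathbb R^M$. Define
$$H(z)=\log\frac{\sum_{j\le q}e^{z_j}}{\sum_{j>q}e^{z_j}},\qquad f=\nabla H=w-w',\qquad \epsilon=\frac1{1+e^H}.$$
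Thus $H(a_i)$ is the log-odds of the class given the window at $i$. Differentiating the window densities gives
$$\hat S_i^c=-x_i+e^{-t}\sum_jw_j(a_i)m_{j,i},\qquad \hat S_i^c-\hat S_i=e^{-t}\epsilon(a_i)\sum_jf_j(a_i)m_{j,i}.$$

Since $ds=2s\,d\tau$, Eq. (1) becomes
$$dy_i=w(a_i)\,ds+f(a_i)\,du_i+dB_i, \tag{3}$$
where the $B_i$ are independent Brownian motions in $\mathbb R^M$ and
$$\dot u_i=g\,\epsilon(a_i),\qquad g=\omega\Big(s\sum_{l\in V}\epsilon(a_l)^2|f(a_l)|^2\Big)^{\alpha/2}.$$
The quantity $u_i$ is the total guidance applied at site $i$. Starting at $t=\infty$ means $y(0)=u(0)=0$. The drift is smooth in $y$ and bounded on bounded time intervals, so the solution exists and is unique.

The output is read at $s=d$. The coordinates of $x_i$ orthogonal to the means are independent standard Gaussians under both $Q_\omega$ and $P_c$. Hence $\mathrm{TV}(Q_\omega,P_c)$ is the distance between the law of $y(d)$ and that of
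$$(d\,e_J+B_i(d))_{i\in V},\qquad J\text{ uniform on }\{1,\dots,q\}\text{ and independent of }B. \tag{4}$$

Throughout, $D,R,M,q,\alpha$ are fixed. When $\omega\to\infty$, both $L$ and $d$ may depend on $\omega$. The image size is *moderate* if $L\le(\log\omega)^{C}$ for some constant $C$.

### 4.2 Key findings: The generated mosaic

Locality alone causes the largest possible error.

**Theorem 1.** *If $L,d\to\infty$, then $\mathrm{TV}(Q_0,P_c)\to1$.*

To describe the guided sampler, define the length $\xi$ by
$$\xi^2=\frac{2R(R+1)}{3(2+\alpha)}\log\omega. \tag{5}$$
Let $\Phi^\infty$ be the Bargmann–Fock field, the centered Gaussian field on $\mathbb R^D$ with covariance $e^{-|\mathbf z-\mathbf z'|^2/2}$. For $0<\beta<\infty$, let $\Phi^\beta$ be its periodic version. It has unit variance and covariance proportional to $\sum_{k\in\mathbb Z^D}e^{-|\mathbf z-\mathbf z'+\beta k|^2/2}$.

**Theorem 2 (Result I).** *Suppose that $p<1/(2+\alpha)$, $\omega\to\infty$ and $L/\xi\to\beta\in(0,\infty]$. If $\alpha>0$, suppose also that the size is moderate. Then, under $Q_\omega$ and for any $d\ge M$,*
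$$\big(\operatorname{lab}(\lfloor\xi\mathbf z\rfloor)\big)_{\mathbf z\in\mathbb R^D}\ \longrightarrow\ \Big(\arg\max_{j\le q}\Phi^\beta_j(\mathbf z)\Big)_{\mathbf z\in\mathbb R^D}$$
*in finite-dimensional distributions, where the $\Phi_j^\beta$ are independent copies of $\Phi^\beta$.*

The length $\xi$ does not depend on $q$, $M$ or $d$. For $q=2$ and $\beta=\infty$, two patches at Euclidean distance $\rho\xi$ have different labels with limiting probability $\pi^{-1}\arccos(e^{-\rho^2/2})$.

### 4.3 Key findings: Exact sampling

**Theorem 3 (Result II).** *Suppose that $p<1/(2+\alpha)$ and $\omega,d\to\infty$. If $\alpha>0$, suppose also that the size is moderate. Then*
$$\mathrm{TV}(Q_\omega,P_c)\to0\quad\Longleftrightarrow\quad\frac{L^2}{\log\omega}\to0\ \text{ and }\ \frac{n(\log\omega)^2}{d}\to0 .$$
*If either ratio tends to infinity, then $\mathrm{TV}(Q_\omega,P_c)\to1$.*

Theorems 1 and 3 concern the same scores. Within the stated window, guidance restores coherence without sacrificing diversity: each component appears with its correct weight and its correct fluctuations.

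## 5 The role of the non-linearity

**Theorem 4 (Result III).** *Suppose that $p>1/(2+\alpha)$, and fix $L$. There are $c>0$ and $d_0$ such that $\mathrm{TV}(Q_\omega,P_c)\ge c$ for every $\omega\ge0$ and every $d\ge d_0$.*

The exponent therefore cannot usefully exceed $1/p-2$. Below this value, increasing it has a benefit. Along the exact backward process, the log-odds of a given window at $t_s$ is of order one. Guidance overshoots this value by the following amount.

**Proposition 5.** *Let $\omega\to\infty$ with moderate size. At $t=t_s$, in probability,*
$$\frac{\min_iH(a_i)}{\log\omega}\longrightarrow\frac1{1+\alpha}.$$

Now take $0<\alpha<1/p-2$, and tune power-law and standard CFG to the same domain size. By (5), the ratio of their overshoots tends to
$$\frac{2+\alpha}{2(1+\alpha)}<1 .$$
This is consistent with the preference for positive exponents reported by Pavasovic et al. (2025).

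## 6 Conclusion

In this model, guidance lets local denoisers agree over distances much larger than their receptive field. The high dimension of the patches then allows the sampler to forget the push that produced the agreement. These two effects give the lower and upper ends of the window for exact sampling.

**Limitations and future work.** The analysis uses equal weights, orthogonal means and a continuous-time stochastic sampler with an infinite noising horizon. It does not cover deterministic samplers, negative exponents or the boundary case $p=1/(2+\alpha)$. Guidance is also an expensive substitute for a large receptive field, since exactness requires $\log\omega\gg L^2$. We make no quantitative claim about trained networks at the scales used in practice.

# Appendix

- Appendix A gives basic estimates for Eq. (3).
- Appendix B analyzes the linear stage.
- Appendix C shows that its domains survive the non-linear stage.
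- Appendix D proves the main results.

Write $\ell=\log\omega$ and $\kappa=1/q+1/q'$. Positive constants $c,C$ depend only on the fixed parameters and on the exponent in the definition of moderate size. "With high probability" (w.h.p.) means with probability tending to one.

## A Basic estimates

### A.1 Monotonicity and pinning

We have $\kappa\le|f|^2\le2$. The functions $H$, $\log\epsilon$ and $\log w_j$ (for $j\le q$) are 2-Lipschitz for $|\cdot|_\infty$. For $s_0\le s$, set
$$U_i(s_0,s)=\sum_{l\in N(i)}\big[s-s_0+u_l(s)-u_l(s_0)\big],\qquad b_i(s_0,s)=|(AB)_i(s)-(AB)_i(s_0)|_\infty .$$

The drift in (3) raises each class coordinate of $y_i$, by $ds+du_i$ in total. It lowers each other coordinate, by $du_i$ in total. Consequently
$$-2b_i\le H(a_i(s))-H(a_i(s_0))\le2U_i+2b_i, \tag{6}$$
$$H(a_i(s))\ge\frac1q\sum_{j\le q}a_{ij}(s_0)-\max_{j>q}a_{ij}(s_0)-\log M+\frac{U_i}q-2b_i. \tag{7}$$

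Say that a component $j\le q$ *leads by $\lambda$* at $i$ if $a_{ij}-a_{ik}\ge\lambda$ for every other $k\le q$. For such a pair $j,k$, the difference $\Delta_i=a_{ij}-a_{ik}$ satisfies
$$\Delta_i(s)\ge\Delta_i(s_0)+\sum_{l\in N(i)}\int_{s_0}^s(w_j-w_k)(a_l)\,(ds'+du_l)-2b_i(s_0,s). \tag{8}$$
The integrand is always at least $-\min(1,\Delta_l^-)$, where $\Delta^-=\max(-\Delta,0)$. It is at least $\min(1,\lambda)/(2q)$ when $j$ leads by $\lambda\ge0$ at $l$.

Call $S\subset V$ *stable* if $|N(i)\cap S|>r/2$ for all $i\in S$. These are the self-sustaining sets of majority dynamics. We use three examples:

- The whole torus is stable.
- A slab of at least $R+1$ consecutive layers is stable.
- Choose one vector from each pair $\pm e$ in $N(0)\setminus\{0\}$, and let $S_0$ be the set of their subset sums. For $i\in S_0$ and each chosen $e$, one of $i\pm e$ is in $S_0$. Thus $S_0$ is stable, contains $0$, and has diameter bounded independently of $L$.

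**Lemma 1 (Pinning).** *There is a constant $\lambda_0$ with the following property. Let $\lambda\ge\lambda_0$ and $\lambda'>0$. Suppose that $j$ leads by $\lambda+\lambda'$ on a stable set $S$ at time $s_0$, and that*
$$(Au)_i(s)-(Au)_i(s_0)+2b_i(s_0,s)<\lambda'+(s-s_0)/4\qquad(i\in S,\ s\ge s_0).$$
*Then $j$ leads by $\lambda+(s-s_0)/4$ on $S$ for all $s\ge s_0$.*

*Proof.* Choose $\lambda_0$ so that a lead of $\lambda_0$ implies $w_j-w_k\ge1-1/(2r)$. While this lead holds on $S$, the $ds'$ terms in (8) at a site $i\in S$ have total rate at least
$$|N(i)\cap S|\big(1-\tfrac1{2r}\big)-|N(i)\setminus S|\ge\tfrac12 .$$
The $du_l$ terms have integrand at least $-1$. Thus $\Delta_i(s)>\lambda+(s-s_0)/4$ during this period. By continuity, the period never ends. ∎

### A.2 The amount of guidance

Let the size be moderate and put $T=\lceil12q\ell\rceil$. Let $\Omega$ be the event that, for all $i,j$,
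$$|B_{ij}(s)|\le(s+\ell)^{2/3}\quad(s\ge0),$$
$$|B_{ij}(s)-B_{ij}(s')|\le(\log\ell)^{2/3}\quad(s,s'\le T,\ |s-s'|\le2).$$
The reflection principle and a union bound show that $\Omega$ holds w.h.p. The letter $K$ denotes a quantity $\exp(C(\log\ell)^{2/3})$, with $C$ changing from line to line. In particular $K=\ell^{o(1)}$.

**Lemma 2.** *On $\Omega$, for large $\omega$ and every $i$:*

*(a) We have $u_i(\infty)\le C\ell$, and $\dot u_i(s)\le\omega^{-1}e^{-s/(4q)}$ for $s\ge T$.*

*(b) If $H(a_i(s_0))\ge-\log M$ and $s_0\le s\le\min(s_0+2,T)$, then*
$$e^{H(a_i(s))}\ge K^{-1}\Big(e^{H(a_i(s_0))}+\int_{s_0}^sg\Big).$$

*(c) For $s\le T$, we have $e^{(1+\alpha)H(a_i(s))}\ge K^{-1}\omega\min(s,1)^{1+\alpha/2}$.*

*For $\alpha=0$, these statements need only the noise bounds on $N(i)$, and no bound on $L$.*

*Proof.* (a) Use $g\le\omega(2ns)^{\alpha/2}$, the bound $\epsilon\le e^{-H}$, and (7) with $s_0=0$. For large $\omega$, they give
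$$\dot u_i\le\omega^2e^{-u_i/q-s/(2q)}.$$
This implies the bound after time $T$. Integrating gives $e^{u_i/q}\le1+2\omega^2$.

(b) Remove the noise by setting $\tilde a_i(s)=a_i(s)-(AB)_i(s)+(AB)_i(s_0)$. All products $f(z)\cdot w(z')$ and $f(z)\cdot f(z')$ are nonnegative. Keeping only the guidance at site $i$, we obtain
$$\frac d{ds}H(\tilde a_i)\ge w(\tilde a_i)\cdot w(a_i)\,\dot u_i\ge K^{-1}g\,\epsilon(\tilde a_i)\ge K^{-1}g\,e^{-H(\tilde a_i)}.$$
The last step holds because $H(\tilde a_i)$ is nondecreasing and starts at or above $-\log M$. Integrate, and use $|H(a_i)-H(\tilde a_i)|\le\log K$.

(c) Insert $g\ge c\,\omega s^{\alpha/2}\epsilon(a_i)^\alpha$ into the same inequality. This gives
$$\frac d{ds}e^{(1+\alpha)H(\tilde a_i)}\ge K^{-1}\omega s^{\alpha/2}.$$
Taking $s_0=0$ proves (c) on $[0,2]$. Inductively, taking $s_0=k-1$ proves it on $[k,k+1]$. The constant does not accumulate, since the earlier steps are used only to check that $H(a_i(k-1))\ge-\log M$. ∎

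## B The linear stage

### B.1 Linearization

Let $f_0=f(0)$, so that $|f_0|^2=\kappa$. Adding $vf_0$ to a vector leaves $w$ and $f$ unchanged and adds $\kappa v$ to $H$. Put $\epsilon_v=\epsilon(vf_0)$.

If only the guidance term of (3) is kept, the solution is $a_i=v(s)f_0$, where
$$\dot v=r\omega(n\kappa s)^{\alpha/2}\epsilon_v^{1+\alpha},\qquad v(0)=0 .$$
We use this deterministic function as a clock. Separating variables gives
$$e^{(1+\alpha)\kappa v}\asymp\omega n^{\alpha/2}s^{1+\alpha/2}\qquad(v\ge1). \tag{9}$$
It also gives $s(v)=\eta^2\Theta(v)$, where $\eta=(\omega n^{\alpha/2})^{-1/(2+\alpha)}$. The increasing function $\Theta$ does not depend on $\omega$ or $n$, and $\Theta(v)\asymp e^{2\nu v}$ for $v\ge1$. Here $\nu$ is the second of the two rates
$$\mu=\frac1q=\kappa(1-p),\qquad \nu=\kappa\,\frac{1+\alpha}{2+\alpha}.$$
They are the growth rates of the amplified differences and of fresh noise. Note that
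$$\mu>\nu\iff p<\frac1{2+\alpha}.$$

Set $z_i=a_i-vf_0$, $\bar A=A/r$ and $\tilde B(v)=B(s(v))/\eta$. Then
$$dz=F_v(z)\,dv+Aw(z)\,ds+\eta A\,d\tilde B .$$
Writing $\chi_v(z_l)=\epsilon(vf_0+z_l)/\epsilon_v$, the first term is
$$F_v(z)_i=\Big(\frac1{n\kappa}\sum_l\chi_v(z_l)^2|f(z_l)|^2\Big)^{\alpha/2}\sum_l\bar A_{il}\,\chi_v(z_l)f(z_l)-f_0 .$$
On $|z|_\infty\le1$, the average in parentheses is bounded above and below. The first two derivatives of $\chi_v$ and $f$ are bounded there, uniformly in $v$. Hence
$$|F_v(z)-\mathcal L_vz|_\infty\le C|z|_\infty^2, \tag{10}$$
where $\mathcal L_v$ is the derivative of $F_v$ at zero.

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto zero-sum vectors supported on $\{j\le q\}$ and $\{j>q\}$. Let $\mathsf{Av}$ average over all sites. We have $\nabla f(0)=\Pi/q-\Pi'/q'$, which annihilates $f_0$, and $\nabla\chi_v(0)=-(1-\epsilon_v)f_0$. Therefore
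$$\mathcal L_v=\bar A\otimes\Big(\frac\Pi q-\frac{\Pi'}{q'}\Big)-(1-\epsilon_v)(\bar A+\alpha\,\mathsf{Av})\otimes f_0f_0^\top .$$

The eigenvalues of $\bar A$ are
$$\hat A(\theta)=\prod_{h=1}^D\frac{\sin((2R+1)\theta_h/2)}{(2R+1)\sin(\theta_h/2)},\qquad\theta\in\tfrac{2\pi}L\mathbb Z^D\cap(-\pi,\pi]^D .$$
A negative factor has modulus at most $[(2R+1)\sin\frac\pi{2R+1}]^{-1}<2/5$. Thus $-2/5\le\hat A\le1$.

The symmetric matrix $\mathcal L_v$ acts as $\mu\bar A$ on the range of $\Pi$. Its other eigenvalues are at most $2\kappa/5$, which is less than $\nu$. Its propagator from $v'$ to $v$ consequently has norm at most $e^{\mu_*(v-v')}$, where $\mu_*=\max(\mu,2\kappa/5)$.

Let $\zeta$ solve $d\zeta=\mathcal L_v\zeta\,dv+\eta A\,d\tilde B$ with $\zeta(0)=0$. Variation of constants, applied to $\zeta-\eta A\tilde B$, gives
$$|\zeta(v)|\le C\eta\Big(|\tilde B(v)|+\int_0^ve^{\mu_*(v-v')}|\tilde B(v')|\,dv'\Big). \tag{11}$$

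**Lemma 3.** *Fix $\gamma\ge\mu_*$, and let $\delta\le c/\sqrt n$ with $c$ small enough. Suppose that, for all $v\le v_1$,*
$$|\zeta(v)|\le\delta e^{-\gamma(v_1-v)},\qquad s(v)\le\delta^2e^{-2\gamma(v_1-v)} .$$
*Then $|z(v_1)-\zeta(v_1)|\le C\sqrt n\,\delta^2$ and $|z(v_1)|\le2\delta$.*

*Proof.* Consider the period during which $|z(v)|\le2\delta e^{-\gamma(v_1-v)}$. Variation of constants and (10) give
$$|z(v)-\zeta(v)|\le C\sqrt n\int_0^ve^{\mu_*(v-v')}\big(|z(v')|^2dv'+ds(v')\big)\le C\sqrt n\,\delta^2e^{-2\gamma(v_1-v)} .$$
The $ds$ integral is bounded by summing over unit intervals of $v'$. For small $c$, the right side is at most $\frac12\delta e^{-\gamma(v_1-v)}$. The period therefore lasts until $v_1$. ∎

### B.2 The Gaussian field

For the rest of Appendix B and in Appendix C, assume $\mu>\nu$ and moderate size. Define $v_1$, $s_1$ and $H_1$ by
$$\eta e^{\mu v_1}=n^{-2}\ell^{-4},\qquad s_1=s(v_1),\qquad H_1=H(v_1f_0).$$
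Then
$$\mu v_1=\frac{\ell}{2+\alpha}+O(\log\ell),\qquad s_1\le\omega^{-c},\qquad H_1\to\infty .$$

**Lemma 4.** *There are a fixed integer $k_0$ and independent, identically distributed centered Gaussian fields $G_1,\dots,G_q$ on $V$, of unit variance, with the following properties.*

*(a) W.h.p., $|a_i(s_1)-v_1f_0|_\infty\le1$ for every $i$.*

*(b) For any given site $i$, w.h.p. the component $\arg\max_jG_j(i)$ leads by $\ell^{-k_0}$ at time $s_1$ on the ball of radius $\ell^{1/3}$ around $i$. If $L/\xi\to0$, it does so on all of $V$.*

*(c) If $L/\xi\to\beta\in(0,\infty]$, then $G_j(\lfloor\xi\,\cdot\rfloor)\to\Phi^\beta$ in finite-dimensional distributions.*

*Proof.* Choose $\nu'\in(\nu,\mu)$. Doob's inequality on unit intervals gives
$$\mathbb E\sup_ve^{-\nu'v}|\tilde B(v)|\le C\sqrt n .$$
By (11), w.h.p. $|\zeta(v)|\le\ell\sqrt n\,\eta e^{\mu v}$ for all $v$. Apply Lemma 3 with $\gamma=\mu$ and $\delta=n^{-3/2}\ell^{-3}$. This proves (a), together with
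$$|z(v_1)-\zeta(v_1)|\le Cn^{-5/2}\ell^{-6}. \tag{12}$$

For $j,k\le q$, we have
$$\zeta_{ij}(v_1)-\zeta_{ik}(v_1)=rn^{-2}\ell^{-4}\big(\tilde G_j(i)-\tilde G_k(i)\big), \tag{13}$$
where
$$\tilde G_j=\int_0^{v_1}e^{\mu(v_1-v)(\bar A-I)}e^{-\mu v}\bar A\,d\tilde B_{\cdot j}(v).$$
These fields are independent. Each has covariance $n^{-1}\sum_\theta\mathcal S(\theta)\cos(\theta\cdot(i-i'))$, with
$$\mathcal S(\theta)=\hat A(\theta)^2\int_0^{v_1}e^{-2\mu(v_1-v)(1-\hat A(\theta))}e^{-2\mu v}\,d\Theta(v).$$

Since $\mu>\nu$, the measure $e^{-2\mu v}d\Theta(v)$ has finite mass $\mathcal S_\infty>0$ and an exponential tail. On $[-\pi,\pi]^D$ we have
$$1-\hat A(\theta)\ge c|\theta|^2,\qquad 1-\hat A(\theta)=\tfrac{R(R+1)}6|\theta|^2+O(|\theta|^4).$$
Splitting the integral at $v_1/2$ gives the first statement below. Dominated convergence and (5) give the second, locally uniformly in $\theta$:
$$\mathcal S(\theta)\le Ce^{-c\ell|\theta|^2}+\omega^{-c},\qquad \mathcal S(\theta/\xi)\to\mathcal S_\infty e^{-|\theta|^2/2}. \tag{14}$$

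Let $G_j$ be $\tilde G_j$ divided by its standard deviation. The zero mode shows that this deviation is at least $c/\sqrt n$. Because $n\omega^{-c}\to0$, (14) lets us pass to the limit in the Fourier sums. We obtain a Gaussian Fourier integral if $\beta=\infty$, and the periodic covariance by Poisson summation if $\beta<\infty$. This proves (c).

For (b), (14) also gives
$$\sum_\theta\mathcal S(\theta)\ge c(1+L/\xi)^D,\qquad\sum_\theta|\theta|^2\mathcal S(\theta)\le C\ell^{-1}(1+L/\xi)^D .$$
Thus $\mathbb E(G_j(i)-G_j(i'))^2\le C\operatorname{dist}(i,i')^2/\ell$. By a Gaussian union bound, the oscillation of $G_j$ on a given ball of radius $\ell^{1/3}$ tends to zero in probability. If $L/\xi\to0$, the same holds on $V$, since the expected oscillation is at most $C\sum_{\theta\ne0}\sqrt{\mathcal S(\theta)}\to0$.

The gap between the two largest values $G_j(i)$ has a fixed law and is almost surely positive. Equations (12) and (13) therefore give a lead of at least $n^{-5/2}\ell^{-5}$ w.h.p. This is at least $\ell^{-k_0}$ for a suitable $k_0$. ∎

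## C The non-linear stage

After $s_1$, different sites may receive different amounts of guidance. We first compare these amounts. Write $U_i(s)=U_i(s_1,s)$, and define the common clock
$$\Sigma(s)=\int_{s_1}^s\big(1+\max_l\dot u_l\big)\,ds' .$$
Let $\Omega'$ be the intersection of $\Omega$, the event in Lemma 4(a), and the event that $|B_{ij}(s)|\le s_1^{1/5}$ for all $i,j$ and all $s\le\sqrt{s_1}$. It holds w.h.p.

**Lemma 5.** *On $\Omega'$, for large $\omega$, every $i$ and every $s\in[s_1,T]$,*
$$\Sigma(s)/K-1\le U_i(s)\le r\Sigma(s),\qquad\Sigma(T)\le K\ell .$$
*Moreover, $U_i(s)\ge c\ell$ for $s\ge\sqrt{s_1}$.*

*The noise increments $b_i$ over subintervals of $[s_1,s]$ are at most $\omega^{-c}+C\ell^{-1/3}\Sigma(s)$. They are at most $\omega^{-c}$ if $\Sigma(s)\le\ell^{1/4}$.*

*Proof.* The inequality $U_i\le r\Sigma$ is immediate. For $s\le2$, (6) gives
$$H(a_i(s))-H_1\le2U_i(s)+\log K. \tag{15}$$
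At $s=\sqrt{s_1}$, Lemma 2(c) and (9) bound the left side below by $c\log(1/s_1)-C\log\ell$. Thus $U_i(s)\ge c\ell$ from that time on. The noise bounds follow: before $\sqrt{s_1}$ the increments are at most $\omega^{-c}$, and afterwards they are at most $C\ell^{2/3}$ while $\Sigma\ge c\ell$.

For $s\le2$, put $\Psi(s)=\log\big(1+e^{-H_1}\int_{s_1}^sg\big)$. Lemma 2(b) gives
$$H(a_l(s))\ge H_1+\Psi(s)-\log K\qquad\text{for every }l.$$
Hence $\max_l\dot u_l\le K\dot\Psi$, and $\Sigma\le2+K\Psi$. The same lower bound and (15) give $\Psi\le2U_i+\log K$. Thus $\Sigma\le K(U_i+1)$ on $[s_1,2]$. By Lemma 2(a), $\Sigma(2)\le K\ell$.

For $2\le s\le T$, the lower bound in (6) gives $g(s)\le Kg(s')$ whenever $s'\in[s-1,s]$. Lemma 2(c) allows us to apply Lemma 2(b) with $s_0=s-1$. It yields
$$\dot u_l(s)\le\frac{Kg(s)}{\int_{s-1}^sg}\le K .$$
Therefore $\Sigma(T)\le K\ell$. Since $U_i\ge c\ell$ on $[2,T]$, the comparison holds there too. ∎

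The next lemma confines the motion of domain boundaries to a distance $\ell^{1/3}$. This is negligible compared with $\xi\asymp\ell^{1/2}$.

**Lemma 6 (Domains survive).** *On $\Omega'$, the following holds for large $\omega$ and every site $i_0$. Suppose that $j$ leads by $\ell^{-k_0}$ at time $s_1$ on the ball of radius $\ell^{1/3}$ around $i_0$. Then, on the ball of radius $\frac12\ell^{1/3}$, it leads by $\ell^{-k_0}/4$ throughout $[s_1,T]$ and by $3\ell^{3/4}$ at time $T$. At $i_0$, it leads by $\ell^{3/4}+(s-T)/4$ for all $s\ge T$.*

*Proof.* Fix $K$ as in Lemma 5. Balls are centered at $i_0$. In Steps 1–3, time is measured by $\Sigma$, so that $ds+du_l\le d\Sigma$.

*Step 1: distant sites have little influence before time $\ell^{1/4}$.* Fix a competing component $k$, and define
$$\phi_i=\exp\big(-(\ell^{1/3}-\operatorname{dist}(i,i_0))_+\big),\qquad Z=\max_i\Delta_i^-/\phi_i .$$
In (8), the initial value minus the noise is at least $\ell^{-k_0}/2$ inside the original ball. Outside it is at least $-3$, and there $\phi_i=1$. Since $\phi_l\le e^R\phi_i$ for $l\in N(i)$,
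$$Z(\sigma)\le3+re^R\int_0^\sigma Z .$$
Gronwall's inequality gives $Z\le3e^{C\ell^{1/4}}$. Substituting into (8), on the ball of radius $\frac34\ell^{1/3}$ we obtain
$$\Delta_i\ge\tfrac12\ell^{-k_0}-Ce^{C\ell^{1/4}-\ell^{1/3}/4}\ge\tfrac14\ell^{-k_0}.$$

*Step 2: the leads grow to order one.* Put $\sigma_h=(4rK)^h\ell^{1/5}$. By Lemma 5, each $U_i$ increases by at least $2\sigma_h$ between $\sigma_h$ and $\sigma_{h+1}$.

Suppose that $j$ leads by $\lambda\in[\ell^{-k_0}/4,1]$ on a ball of radius $\rho$ throughout $[\sigma_h,\ell^{1/4}]$. By (8), on the ball of radius $\rho-R$ and throughout $[\sigma_{h+1},\ell^{1/4}]$, it leads by
$$\lambda\sigma_h/q-2\omega^{-c}\ge\lambda\ell^{1/6}.$$
Repeat this $6k_0+1$ times, capping $\lambda$ at one. Then $j$ leads by $1$ on the ball of radius $\frac23\ell^{1/3}$ throughout $[\sigma_*,\ell^{1/4}]$, where $\sigma_*=\sigma_{6k_0+1}=\ell^{1/5+o(1)}$.

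*Step 3: boundaries move slowly.* Suppose that $j$ leads by $1$ on a ball of radius $\rho$ throughout $[\sigma_*,\sigma]$, where $\ell^{1/4}\le\sigma\le\Sigma(T)$. At time $\sigma$, its lead on the ball of radius $\rho-R$ is at least
$$\frac{\sigma/K-1-r\sigma_*}{2q}-2\omega^{-c}-C\ell^{-1/3}\sigma\ge\frac\sigma{4qK}. \tag{16}$$
Apart from noise, a lead decreases at rate at most $r$. On this smaller ball it therefore stays above $1$ until time
$$\min\Big\{\sigma\Big(1+\frac1{8qrK}\Big),\ \Sigma(T)\Big\}.$$

We reach $\Sigma(T)$ after at most $CK\log(K\ell)=\ell^{o(1)}$ repetitions, each of which costs $R$ in radius. The remaining radius exceeds $\frac12\ell^{1/3}+R$. Since $\Sigma(T)\ge T-1$, a last application of (16) gives a lead of $3\ell^{3/4}$ at $s=T$.

*Step 4: boundaries stop.* Apply Lemma 1 to $i_0+S_0$, with $s_0=T$ and $\lambda=\lambda'=\ell^{3/4}$. Its hypothesis follows from Lemma 2(a) and the first bound defining $\Omega$. ∎

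## D Proofs of the main results

### D.1 Proof of Theorem 1

Let $S$ be a translate of $S_0$, and let $j\in\{1,2\}$. Consider the event that both of the following hold:

- $|B_l(1)-X\mathbf 1_{l\in S}e_j|_\infty\le1$ for every $l$ within distance $R$ of $S$.
- $b_i(1,s)\le C+(s-1)/8$ for all $i\in S$ and $s\ge1$.

Choose $C$ so that the second condition has probability at least $1/2$. The two conditions are independent. When $\omega=0$, every drift coordinate lies in $[0,1]$, so on this event $j$ leads by $X-3r$ on $S$ at time $1$. For a large constant $X$, Lemma 1 makes $j$ the final label on $S$.

The event has probability at least some $c>0$ and depends only on the noise within distance $R$ of $S$. Fix $k$. For large $L$, take $2k$ translates with disjoint $R$-neighborhoods. Assign $j=1$ to half of them and $j=2$ to the rest, and mark one site in each. Under $Q_0$, the marked labels disagree with probability at least $1-2(1-c)^k$. Compare with (2), let $L,d\to\infty$, and then let $k\to\infty$. ∎

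### D.2 Proof of Theorem 2

For moderate size, Lemmas 4 and 6 show that w.h.p.
$$\operatorname{lab}(i)=\arg\max_jG_j(i)$$
at any fixed finite number of given sites. Lemma 4(c) concludes the proof, since ties have probability zero in the limit.

It remains to treat $\alpha=0$ with unrestricted $L$. Put $h=\lceil\ell^3\rceil$. Passing to subsequences, we may assume $L>2h+1$, so that $\beta=\infty$. Couple the process with a copy $y'$ on the torus of side $2h+1$, using the same Brownian motions on the box $\{-h,\dots,h\}^D$. Work on the event $\Omega'$ for the smaller torus.

If a window lies inside the box, Lemma 2(c) applies to it in both systems. It gives
$$\omega\epsilon(a_i),\ \omega\epsilon(a_i')\le\psi(s):=\min\{\omega,\ K/\min(s,1)\},\qquad\int_0^T(1+\psi)\le K\ell .$$
The functions $w$, $f$ and $\log\epsilon$ are Lipschitz, and $f$ is bounded. For such a window we therefore have
$$|y_i-y_i'|(s)\le C\int_0^s(1+\psi)\max_{l\in N(i)}|y_l-y_l'|\,ds' .$$
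The noise cancels on the whole box, so there $|y_i-y_i'|\le C\omega T$. Iterating $k=\lfloor h/(2R)\rfloor$ times gives, for $|i|_\infty\le h/2$ and $s\le T$,
$$|y_i-y_i'|\le C\omega T\,\frac{(CK\ell)^k}{k!}\le\omega^{-1}.$$

Near the sites $\lfloor\xi\mathbf z\rfloor$, the leads given by Lemma 6 up to time $T$ thus transfer to the larger torus, with error $O(\omega^{-1})$. Step 4 of that lemma applies there as well, because Lemma 2(a) is local when $\alpha=0$. The labels of the two systems at these sites agree w.h.p. ∎

### D.3 Proof of Theorem 3

Passing to subsequences, assume that $L/\xi\to\beta$ and $n\ell^2/d\to\beta'$, with both limits in $[0,\infty]$.

**Too little guidance.** Suppose that $\beta>0$. The field $\Phi^\beta$ has correlation strictly below one at some pair of points. By Theorem 2, the corresponding labels differ with probability bounded away from zero. Equation (2) then gives $\liminf\mathrm{TV}>0$.

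If $\beta=\infty$, take $k$ points far apart. The limiting probability that their labels agree can be made arbitrarily close to $q^{1-k}$. Hence $\mathrm{TV}\to1$.

**Too much guidance.** We may now assume $\beta<\infty$, so the size is moderate. Consider the statistic
$$-\frac1{\sqrt{nq'd}}\sum_i\sum_{j>q}y_{ij}(d).$$
Under the target it is standard Gaussian. Under (3) it is a standard Gaussian plus $\sum_iu_i(d)/\sqrt{nq'd}$. By Lemma 5, w.h.p. $\sum_iu_i(d)\ge\sum_iu_i(1)\ge cn\ell$. The shift is thus at least $c\sqrt{n\ell^2/d}$. This gives $\liminf\mathrm{TV}>0$ if $\beta'>0$, and $\mathrm{TV}\to1$ if $\beta'=\infty$.

**Exact sampling.** Suppose that $\beta=\beta'=0$. Then $d\ge2T$ eventually. Let $J$ maximize $a_{0j}(T)$ over $j\le q$. By symmetry, $J$ is uniform.

Apply Lemma 4(b), and then Lemma 6 at every site. W.h.p., $J$ leads everywhere by $\ell^{3/4}+(s-T)/4$ for all $s\ge T$. Write the drift of $y_i$ as $e_J+E_i(s)$. Together with Lemma 2(a), this gives w.h.p.
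$$\int_T^\infty|E(s)|^2ds\le\delta_\omega:=Cn\big(e^{-\ell^{3/4}}+\omega^{-2}\big)\longrightarrow0 .$$

Switch off $E$ when this integral reaches $2\delta_\omega$. Doing so changes the process with probability $o(1)$. Conditionally on the past at time $T$, Girsanov's theorem shows that the modified process has relative entropy at most $\delta_\omega$ with respect to Brownian motion with drift $e_J$ at every site. By Pinsker's inequality, the law of $y(d)$ is within $o(1)$ in total variation of the law of
$$\big(y_i(T)+(d-T)e_J+B_i(d)-B_i(T)\big)_{i\in V}.$$

Given the past at $T$, this vector is Gaussian with covariance $(d-T)I$. Its relative entropy with respect to component $J$ of (4) is
$$\frac1{2d}\sum_i|y_i(T)-Te_J|^2+O\Big(\frac{nT^2}{d^2}\Big).$$
On $\Omega$, Lemma 2(a) bounds this by $Cn\ell^2/d\to0$. Apply Pinsker's inequality again and average over the past. Since $J$ is uniform, $\mathrm{TV}(Q_\omega,P_c)\to0$. ∎

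### D.4 Proof of Theorem 4

Here constants may depend on $L$, and $\mu_*<\nu$.

*Step 1: the differences stay small.* We claim that there is a constant $C_1$ such that, for every $\omega\ge0$, some $s_0\in[0,1]$ and $v_0\ge0$ satisfy
$$\omega e^{-(1+\alpha)\kappa v_0}\le C_1,\qquad\mathbb P\Big(\max_i|a_i(s_0)-v_0f_0|_\infty\le1\Big)\ge\tfrac12. \tag{17}$$

Fix $\gamma\in(\mu_*,\nu)$ and a small $s_0>0$, and let $v_0=v(s_0)$. For large $\omega$ we have $v_0\ge1$, so $s(v)\le Cs_0e^{-2\nu(v_0-v)}$ for $v\le v_0$. Doob's inequality on unit intervals gives
$$\mathbb E\sup_{v\le v_0}e^{\gamma(v_0-v)}|B(s(v))|\le C\sqrt{s_0}.$$
By Markov's inequality and (11), with probability at least $1/2$,
$$|\zeta(v)|\le C\sqrt{s_0}\,e^{-\gamma(v_0-v)}\qquad(v\le v_0).$$
These constants do not depend on $s_0$. For small enough $s_0$, Lemma 3 gives the probability bound in (17), and (9) gives the other bound. For the remaining bounded range of $\omega$, take $s_0=v_0=0$.

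*Step 2: noise can create two domains.* Split $V$ into two slabs $S$ and $S^c$, each with at least $R+1$ layers. Let $\Xi_i=Xe_1$ on $S$ and $\Xi_i=Xe_2$ on $S^c$, where $X$ is a large constant.

On the event in (17), the drift during $[s_0,s_0+1]$ is bounded uniformly in $\omega$ as long as $y-y(s_0)$ stays in a fixed bounded set. Apply Girsanov's theorem to a tube around the straight path to $\Xi$. With probability at least $c(X)>0$, uniformly in $\omega$,
$$|y(s_0+1)-y(s_0)-\Xi|\le1 .$$
At time $s_0+1$, component $1$ then leads by $X-C$ on $S$, and component $2$ leads by $X-C$ on $S^c$.

*Step 3: both domains persist.* With conditional probability at least $1/2$, the later noise satisfies
$$b_i(s_0+1,s)\le C+\frac{s-s_0-1}{8q}\qquad\text{for all }i\text{ and }s\ge s_0+1 .$$
Equation (7) then gives
$$H(a_i(s))\ge\kappa v_0+\frac{s-s_0-1}{2q}-C .$$
By (17), all the remaining guidance is bounded by a constant that does not depend on $X$ or $\omega$. For large $X$, Lemma 1 applies to both slabs.

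Two fixed sites, one in each slab, thus have different final labels with probability bounded below uniformly in $\omega$ and $d$. Comparison with (2) completes the proof. ∎

### D.5 Proof of Proposition 5

The time $t_s$ corresponds to $s=1$. Work on $\Omega$. Lemma 2(c) gives
$$\min_iH(a_i(1))\ge\frac{\ell}{1+\alpha}-\log K .$$

For the upper bound, suppose that $\min_iH(a_i)$ reaches $\ell/(1+\alpha)+\sqrt\ell$ at some time $s'\le1$. By (6), every $H(a_i)$ stays above this value minus $\log K$ on $[s',1]$. On that interval,
$$\dot u_i\le Kn^{\alpha/2}e^{-\sqrt\ell}\le1\qquad\text{for all }i.$$
Apply the upper bound in (6) at a site attaining the minimum at time $s'$. This gives
$$\min_iH(a_i(1))\le\frac\ell{1+\alpha}+\sqrt\ell+\log K .$$
If there is no such $s'$, the bound holds trivially. Dividing by $\ell$ proves the proposition. ∎
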